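# No Existential or Decidable Constraint Qualification Is Necessary and Sufficient for Nondegeneracy of the Maximum Principle with State Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

If the fixed initial state of a Mayer problem lies on the boundary of the state constraint, the maximum principle may have only degenerate multipliers. Successively weaker constraint qualifications, including one of integral type, exclude this for every cost and target. We prove that this progression cannot end in an exact condition of the same kind.

Call a control system *qualified* if every local minimizer of every problem that starts with this system has nondegenerate multipliers. For $\dot x=b(t)u$, $u\in[0,1]$, $x\in\mathbb R^4$, $x_4\ge0$, the qualified functions $b$ do not form an analytic (Suslin) subset of $C^\infty$. Hence no cost-independent condition of the form "there exist constants and controls satisfying a Borel relation" is both necessary and sufficient.

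The obstruction persists for linear systems with polynomial coefficients, a semialgebraic cone of controls and sign constraints on the state. In one family with a single real parameter, the qualified parameters form a complete coanalytic set, which is therefore not Borel. For integer data, no algorithm can list the qualified systems.

*Keywords:* optimal control; maximum principle; state constraints; degeneracy; constraint qualifications; analytic sets; undecidability.
*MSC:* 49K15, 03E15, 03D35

## 1. INTRODUCTION

Since the work of Dubovitskii and Milyutin [2], the multiplier of a pathwise state constraint has been a measure. When the initial state is fixed on the boundary of the constraint, a unit mass at the initial time satisfies the maximum principle along every admissible trajectory. An example of Dubovitskii shows that a minimizer may have no other multipliers (see [3]).

The established remedy is a *constraint qualification*: a condition on the control system, and possibly on the reference control, which guarantees nondegenerate multipliers whatever the cost may be. Such conditions were obtained in [3, 4, 5, 6] and are compared in [7]. Lopes, Fontes and de Pinho [1] weakened the pointwise condition of [5] to an integral one, for convex velocity sets, and gave an example separating the two. Later work treats general constraint sets [8], time dependence of bounded variation [9], higher-order constraints [10] and relaxed processes [11].

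These results raise the question of where the weakening stops. Is there a constraint qualification which holds *exactly* for those systems whose maximum principle never degenerates? In finite-dimensional programming the corresponding question was settled by Gould and Tolle [12], and for polynomial constraints their condition can be decided by quantifier elimination. Exact qualifications of other kinds have recently been found for continuous-time programs [13].

We show that for the degeneracy phenomenon the answer is negative in two senses. Throughout, problems are in Mayer form and qualifications do not involve the cost or the target.

The first sense concerns the form of the condition. An inward pointing condition, whether pointwise, integral or of higher order, asserts that there exist constants and controls satisfying certain inequalities. We prove that no condition of this existential form is exact, however complicated its inequalities are, as long as they define a Borel relation. This holds already for smooth linear systems in $\mathbb R^4$ with one bounded control and one linear state constraint. It also holds within a one-parameter semialgebraic family, where we use an unbounded control cone and several linear constraints. Thus a separating example, such as the one in [1], exists for every existential qualification, present or future.

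The second sense is algorithmic. For semialgebraic linear systems with integer data, every test that accepts only qualified systems fails to accept some qualified system.

The main tool for the semialgebraic results is a realization theorem. It shows that the costate of a linear convex problem can be forced to follow an arbitrary Lipschitz semialgebraic flow on a compact set, with the whole infinite time axis compressed towards the initial instant.

Several ingredients come from elsewhere. Cutting the problem shortly after the initial time is the method of [5, 1]. The use of well-founded trees to rule out a classification is classical [14]; see [15] for a prominent instance in dynamics. Encoding Diophantine equations by trigonometric functions goes back to Richardson [17], and undecidability of stability for polynomial vector fields was recently proved in [18, 19]. The variance estimate in Section 5.4 is a finite-dimensional form of the weak–strong uniqueness argument for measure-valued solutions [20]. We know of no earlier result of either type for the degeneracy phenomenon.

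Section 2 fixes the notions of multiplier and of qualified system. Section 3 states the smooth result and Section 4 the semialgebraic ones. They are proved in Section 5, with auxiliary lemmas deferred to the appendix.

## 2. MULTIPLIERS, DEGENERACY AND CONSTRAINT QUALIFICATIONS

We study the problem

$$
(P)\quad\begin{cases}
\text{Minimize } g(x(1))\\
\dot x(t)=f(t,x(t),u(t)),\quad u(t)\in\Omega(t)&\text{a.e. }t\in[0,1],\\
x(0)=x_0,\quad x(1)\in C,\\
h(t,x(t))\le0&\text{for all }t\in[0,1].
\end{cases}
$$

Controls are measurable and trajectories are absolutely continuous. Local minimizers $(\bar x,\bar u)$ are understood in the uniform norm of $x$. The following standard hypotheses are always in force.

**H1** The map $f(\cdot,x,\cdot)$ and the graph of $\Omega$ are Lebesgue–Borel measurable.

**H2** On a tube around $\bar x$, the map $f(t,\cdot,u)$ has a Lebesgue–Borel measurable Lipschitz constant $k(t,u)$, and $k(\cdot,\bar u(\cdot))$ is integrable.

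**H3** The function $g$ is Lipschitz near $\bar x(1)$, and $C$ is closed.

**H4** The function $h$ is upper semicontinuous, and Lipschitz in $x$ uniformly in $t$.

We write $N_C$, $\partial$ and $\partial_x^>$ for the limiting normal cone, the limiting subdifferential and the hybrid subdifferential, as in [1, 21].

A *multiplier on $(\alpha,1]$* consists of $\lambda\ge0$, a finite Borel measure $\mu\ge0$ on $(\alpha,1]$, a Borel function $\gamma$ and a right-continuous $q:[\alpha,1]\to\mathbb R^n$. We require that $p(t):=q(t)-\int_{(\alpha,t]}\gamma\,d\mu$ be absolutely continuous and that

$$-\dot p(t)\in\operatorname{co}\partial_x\big(q(t)\cdot f(t,\bar x(t),\bar u(t))\big)\quad\text{a.e.},\tag{1}$$

$$-q(1)\in\lambda\,\partial g(\bar x(1))+N_C(\bar x(1)),\tag{2}$$

$$\gamma(t)\in\partial_x^>h(t,\bar x(t))\ \ \mu\text{-a.e.},\qquad\operatorname{supp}\mu\subset\{t:h(t,\bar x(t))=0\},\tag{3}$$

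$$\bar u(t)\text{ maximizes }u\mapsto q(t)\cdot f(t,\bar x(t),u)\text{ over }\Omega(t)\quad\text{a.e.}\tag{4}$$

It is *nontrivial* if

$$\lambda+\mu\{(\alpha,1]\}+\|q\|_{L^\infty}>0.\tag{5}$$

A *nondegenerate multiplier* is a nontrivial multiplier on $(0,1]$. This is the conclusion sought in [1].

With the atom at the initial time written separately, the maximum principle [21, Thm. 9.3.1] reads as follows.

**Maximum principle.** *Let $(\bar x,\bar u)$ be a local minimizer for the problem on $[\alpha,1]$ with initial condition $x(\alpha)\in S$, where $S$ is closed. Then there are a multiplier on $(\alpha,1]$, a number $\mu_0\ge0$ and a vector $\gamma_0$ such that:*

- *$q(\alpha)-\mu_0\gamma_0\in N_S(\bar x(\alpha))$;*
- *if $\mu_0>0$, then $h(\alpha,\bar x(\alpha))=0$ and $\gamma_0\in\partial^>_xh(\alpha,\bar x(\alpha))$;*
- *either $\mu_0>0$ or (5) holds.*

Degeneracy is the possibility that only $\mu_0$ is nonzero.

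All our examples are linear. By a *system* $\Sigma$ we mean data

$$f=A(t)x+B(t)u,\qquad\Omega(t)\equiv\Omega,\qquad h(x)=\max_{j\in J}(-x_j),\qquad x_0=0,$$

where $A$ and $B$ are continuous, $\Omega$ is closed and convex, and $0\in\Omega$. The state constraint says that $x_j\ge0$ for $j\in J$, and the process $(0,0)$ is always feasible.

The system is *strictly feasible* if it has a trajectory $\hat x$ with $h(\hat x(t))<0$ for all $t\in(0,1]$. A problem $(P)$ *starts with* $\Sigma$ if $x_0=0$ and its data $f,\Omega,h$ coincide with those of $\Sigma$ on some time interval $[0,\epsilon]$, $\epsilon>0$.

**Definition 2.1.** The system $\Sigma$ is *qualified* if every local minimizer of every problem that starts with $\Sigma$ has a nondegenerate multiplier.

It is *defective* if there is $\psi\in\mathbb R^n$ with the following property. For the problem with data $\Sigma$ on $[0,1]$, $g(x)=-\psi\cdot x$ and $C=\mathbb R^n$, the process $(0,0)$ is a global minimizer and has no nondegenerate multiplier.

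A *constraint qualification* is any condition on $f,\Omega,h,x_0$ and the reference process whose validity at a local minimizer guarantees a nondegenerate multiplier, for all $g$ and $C$. In particular, it fails at $(0,0)$ for every defective system. A condition that is also *necessary* must at least hold at $(0,0)$ for every qualified system. This applies whether or not the condition involves the optimal control.

**Definition 2.2.** Let $(\Sigma_c)$ be a family of systems indexed by a Polish space $\mathcal P$. A constraint qualification is *existential* on this family if there are a Polish space $\mathcal W$ and a Borel set $\mathcal B\subset\mathcal P\times\mathcal W$ such that

$$\text{it holds for }\Sigma_c\text{ at }(0,0)\iff\text{there exists }\mathsf w\in\mathcal W\text{ with }(c,\mathsf w)\in\mathcal B.$$

Equivalently, the parameters for which it holds form an *analytic* set in the sense of descriptive set theory [14].

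The witness $\mathsf w$ may comprise countably many constants, controls, trajectories and continuous test functions. The relation $\mathcal B$ may involve integrals, derivatives of all orders, and arbitrarily nested countable limits and quantifiers. No computability is assumed.

## 3. THE SMOOTH RESULT

For $b\in C^\infty([0,1];\mathbb R^4)$, let $\Sigma_b$ be the system

$$\dot x=b(t)u,\qquad u\in[0,1],\qquad x_4\ge0,\qquad x(0)=0.$$

On this family the integral condition of [1] at $(0,0)$ asks for $\epsilon,\delta>0$ and a control $\hat u$ such that

$$\int_0^tb_4(s)\hat u(s)\,ds\ge\delta t\qquad\text{for all }t\in[0,\epsilon].$$

This is a closed relation between $b$ and the witness $(\epsilon,\delta,\hat u)$, with $\hat u\in L^1$. So the condition is existential. The same is true of the pointwise conditions CQ1 and CQ2 discussed in [1], and of their higher-order versions.

The next example, a form of Dubovitskii's, shows the mechanism that we exploit.

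**Example 3.1.** Minimize $x_2(1)$ subject to $\dot x_1=tu$, $\dot x_2=u$, $|u|\le1$, $x_1\ge0$ and $x(0)=0$. Integration by parts gives

$$x_2(1)=x_1(1)+\int_0^1t^{-2}x_1(t)\,dt\ge0,$$

so $\bar u=0$ is optimal. Conditions (1), (2) and (4) force $q=\lambda(1/t,-1)$. Since $q$ must be bounded, $\lambda=0$, and the system is defective.

In higher dimension, boundedness of the costate can depend on the cost in a very irregular way. This leads to our first theorem.

**Theorem 3.2.** *No analytic subset of $C^\infty([0,1];\mathbb R^4)$ contains every $b$ for which $\Sigma_b$ is qualified while containing no $b$ for which $\Sigma_b$ is defective. This remains true if only strictly feasible systems are considered. In particular, the qualified $b$ do not form an analytic set.*

**Corollary 3.3.** *Given countably many constraint qualifications that are existential on the family $(\Sigma_b)$, there is a strictly feasible qualified system $\Sigma_b$ for which all of them fail at $(0,0)$. Hence none of them is necessary and sufficient, and there is no weakest existential constraint qualification.*

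Indeed, a countable union of analytic sets is analytic. Once a qualified system $\Sigma_b$ has been missed, adding the alternative "or the problem starts with $\Sigma_b$" gives a strictly weaker existential qualification.

For strictly feasible systems and free right endpoint, nondegenerate multipliers have $\lambda>0$ (Lemma 5.1). So Theorem 3.2 also excludes an exact existential condition for normality of such problems.

## 4. THE SEMIALGEBRAIC RESULTS

The functions $b$ used for Theorem 3.2 are flat at $t=0$ and range over an infinite-dimensional space. Neither feature is responsible for the phenomenon.

**Theorem 4.1.** *There are $28\times28$ matrices $A(t)$, $B(t)$, with entries in $\mathbb Z[t]$ of degree at most five, an index set $J$, and closed convex cones $\Omega_c\subset\mathbb R^{28}$, $c\in[0,1]$, with the following properties.*

1. *The set $\{(c,u):u\in\Omega_c\}$ is semialgebraic, with real coefficients.*
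2. *Each system $(A,B,\Omega_c,J)$ is strictly feasible, and is either qualified or defective.*
3. *The set of $c$ for which it is qualified is complete coanalytic. In particular, this set is neither analytic nor Borel.*

Thus no existential constraint qualification is exact even on this single curve of systems.

**Theorem 4.2.** *There is an algorithm which assigns to each polynomial $D$ with integer coefficients a strictly feasible system with the following properties. The entries of $A$ and $B$ lie in $\mathbb Z[t]$, and $\Omega$ is a semialgebraic closed convex cone defined over $\mathbb Z$. The system is qualified if $D$ has no integer zero, and defective otherwise.*

*Consequently, no algorithm accepts all qualified systems of this type and no defective one, even if it may run forever on the systems it does not accept.*

Both theorems follow from a realization result. A *marked flow* is a triple $(Y,F,G)$ in which:

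- $Y\subset\mathbb R^d$ is nonempty, compact and semialgebraic;
- $F:Y\to\mathbb R^d$ is Lipschitz and semialgebraic, and from every point of $Y$ there starts a solution of $y'=F(y)$ that stays in $Y$ for all $s\ge0$;
- $G:Y\to[0,1]$ is lower semicontinuous and semialgebraic.

It is *quiet* if $\sup_{s\ge0}s\,G(y(s))<\infty$ for each solution. No uniformity over solutions is required.

**Proposition 4.3.** *To each marked flow corresponds a strictly feasible system in $\mathbb R^{2d+4}$, with $A,B$ of degree at most five over $\mathbb Z$ and $\Omega$ a semialgebraic closed convex cone. This system is qualified if the flow is quiet, and defective otherwise.*

These results concern cost-independent conditions for a given system. They do not exclude exact criteria for narrower classes of data. Nor do they address the stronger requirement that nondegeneracy survive changes of the dynamics near $t=0$.

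## 5. PROOF OF THE MAIN RESULTS

### 5.1. Multipliers for linear systems

Suppose that $(P)$ coincides with a system $\Sigma$ on $[0,\epsilon]$. When $h(x)=0$ we have $\partial^>h(x)=\operatorname{co}\{-e_j:j\in J,\ x_j=0\}$. Hence, for $t<\epsilon$, conditions (1) and (3) are equivalent to

$$dq=-A^Tq\,dt-\sum_{j\in J}e_j\,d\mu_j,\qquad\mu_j\ge0,\qquad\int\bar x_j\,d\mu_j=0.\tag{6}$$

Here $\mu=\sum_j\mu_j$ and $\gamma=-\sum_je_j\,d\mu_j/d\mu$. If $q$ satisfies the differential equation in (6) and $(x,u)$ is any process, then

$$q(\beta)\cdot x(\beta)-q(\alpha)\cdot x(\alpha)=\int_\alpha^\beta q\cdot Bu\,dt-\sum_{j\in J}\int_{(\alpha,\beta]}x_j\,d\mu_j.\tag{7}$$

Let $R(\alpha)$ be the set of endpoints $x(\alpha)$ of feasible processes of $\Sigma$ on $[0,\alpha]$. It is convex, and $R(0)=\{0\}$. We shall use the condition

$$q(\alpha)\cdot(z-\bar x(\alpha))\le0\qquad\text{for all }z\in R(\alpha),\tag{8}$$

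which is automatic for $\alpha=0$. In the next three lemmas $\Sigma$ is strictly feasible.

**Lemma 5.1.** *Consider a problem with data $\Sigma$ on its whole horizon $[0,\beta]$ and with $C=\mathbb R^n$. Every nontrivial multiplier on $(\alpha,\beta]$ that satisfies (8) has $\lambda>0$.*

**Lemma 5.2.** *Let $(P)$ coincide with $\Sigma$ on $[0,\epsilon]$, and let $0<\alpha<\epsilon$. Every local minimizer has a nontrivial multiplier on $(\alpha,1]$ that satisfies (8).*

**Lemma 5.3.** *Let $(P)$ start with $\Sigma$. For every local minimizer there are $\lambda,q,\mu,\gamma$ on $(0,1]$ which restrict to a nontrivial multiplier on $(\alpha,1]$ for all small $\alpha>0$. The total mass of $\mu$ may be infinite.*

### 5.2. Trees

Enumerate the finite sequences of natural numbers as $\mathsf s_1,\mathsf s_2,\dots$, with each sequence listed after its proper initial segments. Write $j\preceq k$ if $\mathsf s_j$ is an initial segment of $\mathsf s_k$. A *tree* is a set $T$ of indices closed under $\preceq$-predecessors. It is *well founded* if it contains no infinite $\preceq$-chain.

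Trees form a closed subset of $2^{\mathbb N}$. The well-founded trees form a complete coanalytic set, which is not analytic [14, Thm. 27.1 and §32.B]. We also use that continuous preimages of analytic sets are analytic.

Identify $\mathbb R^2$ with $\mathbb C$, and put

$$E(\xi)=e^{2\pi i\xi},\qquad N_k=2^{4^{k+1}},\qquad\xi_k=\sum_{j\preceq k}N_j^{-1/2},\qquad\theta_k=E(\xi_k).$$

Note that $N_1=2^{16}$ and $N_{k+1}=N_k^4$.

**Lemma 5.4.** *Let $T$ be a tree.*

(a) *If $T$ is not well founded, there is a unit vector $\theta$ with $\operatorname{Re}\theta\ge0$ such that $|\theta-\theta_k|\le13N_k^{-2}$ for infinitely many $k\in T$.*

(b) *If $T$ is well founded, each unit vector $\theta$ satisfies $|\theta-\theta_k|\le3/N_k$ for only finitely many $k\in T$.*

### 5.3. Proof of Theorem 3.2

We construct a continuous map $T\mapsto b_T$ such that $\Sigma_{b_T}$ is strictly feasible, qualified when $T$ is well founded, and defective otherwise. The theorem follows, since the preimage of a separating analytic set would be the set of well-founded trees.

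**Step 1. Construction.** Write covectors as $(\rho,\eta,r)\in\mathbb R\times\mathbb R^2\times\mathbb R$. Define linear forms on $\mathbb R^3$ by

$$\ell_k(\rho,\eta)=k\big(\rho-2N_k^2(\rho-\eta\cdot\theta_k)\big).$$

For unit vectors $\theta$,

$$\ell_k(1,\theta)=k\big(1-N_k^2|\theta-\theta_k|^2\big)\le k.\tag{9}$$

Divide $I_k=[\frac1{k+1},\frac1k]$ into $k+1$ equal consecutive intervals $I_{k,0},\dots,I_{k,k}$. Define vectors $v_{k,i}\in\mathbb R^4$ by

$$
\begin{aligned}
(\rho,\eta,r)\cdot v_{k,i}&=-(1+\tfrac1k)\rho+\eta\cdot E(i/k)+r/k^2\qquad(0\le i<k),\\
(\rho,\eta,r)\cdot v_{k,k}&=\ell_k(\rho,\eta)-r.
\end{aligned}\tag{10}
$$

The first $k$ vectors point into $\{x_4\ge0\}$ and the last one points out of it.

Choose smooth functions $\varphi_{k,i}$, positive in the interior of $I_{k,i}$ and zero elsewhere, such that

$$\|\varphi_{k,i}v_{k,i}\|_{C^k}\le2^{-k},\qquad\int\varphi_{k,k}<k^{-2}\min_{i<k}\int\varphi_{k,i}.\tag{11}$$

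Set

$$b_T=\sum_{k\ge1}\sum_{i<k}\varphi_{k,i}v_{k,i}+\sum_{k\in T}\varphi_{k,k}v_{k,k}.$$

By (11), this series converges in $C^\infty$ uniformly in $T$, so $T\mapsto b_T$ is continuous. The control equal to $1$ on the inward intervals and to $0$ on the outward ones shows strict feasibility.

**Step 2. If $T$ is not well founded, the system is defective.** Take $\theta$ from Lemma 5.4(a), and let $\psi=(1,\theta,0)$. By (9) and (10), $(1,\theta,k)\cdot b_T\le0$ on $I_k$. Thus every feasible trajectory satisfies

$$\psi\cdot\big(x(\tfrac1k)-x(\tfrac1{k+1})\big)\le-k\big(x_4(\tfrac1k)-x_4(\tfrac1{k+1})\big).$$

Summing over $k\le K$ and using $x_4\ge0$, we obtain

$$\psi\cdot x(1)\le\psi\cdot x(\tfrac1{K+1})+Kx_4(\tfrac1{K+1}).$$

The right side tends to zero by (11). So $(0,0)$ minimizes $-\psi\cdot x(1)$.

By Lemma 5.1, a nondegenerate multiplier could be scaled to have $\lambda=1$. Then $q(t)=(1,\theta,r(t))$ with $r$ bounded. For $k\in T$, condition (4) gives $r\ge\ell_k(1,\theta)$ a.e. on $I_{k,k}$. But by (9), $\ell_k(1,\theta)\ge k/2$ for infinitely many $k\in T$. This is a contradiction.

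**Step 3. If $T$ is well founded, the system is qualified.** Take a local minimizer of a problem that starts with $\Sigma_{b_T}$, and apply Lemma 5.3. Near $t=0$ we have $q(t)=(\rho,\eta,r(t))$, with $\rho,\eta$ constant and $dr=-d\mu$.

If $\mu$ is finite, we have a nondegenerate multiplier. Suppose it is infinite. Then $r(t)\to+\infty$ as $t\downarrow0$, and

$$\bar x_4\text{ vanishes at arbitrarily small positive times.}\tag{12}$$

Assume first that $|\eta|>\rho$. For each large $k$ there is $i<k$ such that, on $I_{k,i}$,

$$q\cdot v_{k,i}\ge|\eta|-\rho-(2\pi|\eta|+|\rho|)/k>0.$$

Hence $\bar u=1$ a.e. on $I_{k,i}$. By (11), the resulting increase of $\bar x_4$ exceeds any possible decrease on $I_{k,k}$. Therefore $\bar x_4(1/k)>0$ for all large $k$. On $I_k$ the function $\bar x_4$ is first nondecreasing and then nonincreasing, so it is positive throughout $I_k$ for all large $k$. This contradicts (12).

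Thus $|\eta|\le\rho$, and $(\rho,\eta)$ is a nonnegative combination of two vectors $(1,\theta)$ with $|\theta|=1$. By (9) and Lemma 5.4(b), there is $M\ge0$ with $\ell_k(\rho,\eta)\le M$ for all $k\in T$.

Choose a small $\alpha>0$ with $r(\alpha)>M$ and $\bar x_4(\alpha)=0$. On the outward intervals in $(0,\alpha]$, condition (4) gives $b_T\bar u=0$ a.e. So $\bar x_4$ is nondecreasing on $[0,\alpha]$, and hence vanishes there. It follows that $b_T\bar u=0$ a.e. on $[0,\alpha]$. On this interval, (4) therefore says precisely that $q\cdot b_T\le0$ a.e.

Now replace $r$ by the constant $r(\alpha)$, and $\mu$ by zero, on $(0,\alpha]$. On the inward intervals this does not increase $q\cdot b_T$. On the outward ones, $q\cdot b_T\le0$ still holds because $r(\alpha)>M$. We have obtained a multiplier on $(0,1]$ with finite measure and $q\ne0$. ∎

### 5.4. Proof of Proposition 4.3

**Step 1. Construction.** Let $\nu=d+1$, and define maps $Y\to\mathbb R^\nu$ by

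$$Z(y)=(y,|y|^2),\qquad W(y)=(F(y),\,2y\cdot F(y)).$$

Along solutions, $\frac d{ds}Z(y(s))=W(y(s))$. Let $M$ be an integer bounding $|Z|$, $|W|$, $|F|$ and the Lipschitz constants of $F$ and $W$. Put $\Lambda=18M+M^2$ and $\mathbf 1=(1,\dots,1)\in\mathbb R^\nu$.

Write states as $x=(x_\rho,x_\eta,x_w,x_r)$ and costates as $q=(\rho,\eta,w,r)$, both in $\mathbb R\times\mathbb R^\nu\times\mathbb R^\nu\times\mathbb R$. The state constraints are $x_w\ge0$ (componentwise) and $x_r\ge0$. Define

$$A(t)x=(-\Lambda t\,\mathbf 1\cdot x_\eta,\ 0,\ -x_\eta,\ 0),$$

$$B(t)^Tq=(t^4\rho,\ \eta,\ 4t\eta-t^2w-\Lambda t^3\rho\mathbf 1,\ t^5r).$$

The matrix $B(t)$ is invertible for $t>0$. The differential equation in (6), with $\mu_j\ge0$, becomes

$$\dot\rho=0,\qquad\dot\eta=w+\Lambda t\rho\mathbf 1,\qquad w\text{ and }r\text{ are nonincreasing}.\tag{13}$$

Let $Q_0$ be the convex cone generated by the vectors

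$$(1,Z(y),W(y),\zeta),\qquad y\in Y,\quad G(y)\le\zeta\le1.$$

These form a compact set, since $G$ is lower semicontinuous, and their first coordinate is $1$. Hence $Q_0$ is closed. Let $\Omega$ be the polar cone of $Q_0$. It is semialgebraic by the Tarski–Seidenberg theorem.

For $t>0$, put

$$\kappa(t,y,\zeta)=\big(1,\ t^4Z(y),\ 4t^3Z(y)-t^2W(y)-\Lambda t\mathbf 1,\ \zeta/t\big).$$

Direct substitution gives $B(t)^T\kappa(t,y,\zeta)=t^4(1,Z(y),W(y),\zeta)$. Let $Q(t)$ be the convex cone generated by these vectors $\kappa$, for $y\in Y$ and $G(y)\le\zeta\le1$. Then $B(t)\Omega$ is the polar cone of $Q(t)$, and (4) is equivalent to

$$q(t)\in Q(t)\quad\text{and}\quad q(t)\cdot B(t)\bar u(t)=0\qquad\text{a.e.}\tag{14}$$

For a large constant $M'$, the velocity $(-M',0,t\mathbf 1,t)$ lies in $B(t)\Omega$ for all $t\in(0,1]$. Its trajectory has $\hat x_\eta=0$ and $h(\hat x(t))=-t^2/2$. So the system is strictly feasible.

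**Step 2. Solutions of the flow give costates.** Fix $\alpha\in(0,1]$ and a solution $y(\cdot)$. For $t\in(0,\alpha]$ set $s=1/t-1/\alpha$ and $\eta(t)=t^4Z(y(s))$. Then

$$\dot\eta=4t^3Z-t^2W,\qquad\ddot\eta=12t^2Z-6tW+\tfrac d{ds}W(y(s))\quad\text{a.e.}$$

So $|\ddot\eta|\le\Lambda$, and $w=\dot\eta-\Lambda t\mathbf 1$ is Lipschitz and nonincreasing. Consequently, if $r$ is nonincreasing and $G(y(s))\le t\,r(t)\le1$, the arc

$$q(t)=\kappa\big(t,y(s),t\,r(t)\big)\tag{15}$$

satisfies (13) and lies in $Q(t)$. Its first three blocks are bounded.

**Step 3. If the flow is quiet, the system is qualified.** Take a local minimizer of a problem that coincides with the system on $[0,\epsilon]$. Fix $\alpha\in(0,\epsilon)$, and take the multiplier on $(\alpha,1]$ from Lemma 5.2.

By (14), right continuity of $q$ and closedness of $Q_0$, we have $q(\alpha)\in Q(\alpha)$. Since $\Omega$ is a cone, $R(\alpha)$ contains $0$ and $2\bar x(\alpha)$. So (8) gives

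$$q(\alpha)\cdot\bar x(\alpha)=0.\tag{16}$$

Write $q(\alpha)$ as a finite sum $\sum_ia_i\kappa(\alpha,y_i,\zeta_i)$, with $a_i\ge0$ and $G(y_i)\le\zeta_i\le1$. Let $y_i(\cdot)$ be the solution starting at $y_i$, and define

$$r_i(t)=\max\Big\{\frac{\zeta_i}\alpha,\ \sup_{t\le t'\le\alpha}\frac{G\big(y_i(1/t'-1/\alpha)\big)}{t'}\Big\},\qquad0<t\le\alpha.$$

This function meets the requirements of Step 2, and $r_i(\alpha)=\zeta_i/\alpha$. It is bounded because the flow is quiet. Changing countably many values in $(0,\alpha)$, we make it right-continuous.

Extend $q$ to $(0,\alpha]$ as the combination of the corresponding arcs (15) with weights $a_i$, and put $q(0)=q(0+)$. The extension has the given value at $\alpha$. It satisfies (13) with finite measures $\mu_j$, and lies in $Q(t)$ a.e. By (7) and (16),

$$0=\int_0^\alpha q\cdot B\bar u\,dt-\sum_{j\in J}\int_{(0,\alpha]}\bar x_j\,d\mu_j.$$

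Here $q\cdot B\bar u\le0$ and $\bar x_j\ge0$, so every term vanishes. This gives (14) and the last condition in (6) on $(0,\alpha]$. The extended multiplier is therefore nondegenerate.

**Step 4. If the flow is not quiet, the system is defective.** Let $y(\cdot)$ be a solution along which $sG(y(s))$ is unbounded. Put $\psi=\kappa(1,y(0),1)$ and $s=1/t-1$.

We first show that $(0,0)$ minimizes $-\psi\cdot x(1)$. Let $q^*$ be the arc (15) with $\alpha=1$ and $r=1/t$. By (7), every feasible process satisfies

$$\psi\cdot x(1)\le q^*(t)\cdot x(t)\qquad\text{for all }t\in(0,1].$$

The function $v=Bu=\dot x-Ax$ is integrable. From $q^*\cdot v\le0$ we get $v_r(t)\le M''t|v(t)|$ for a constant $M''$. Hence

$$0\le x_r(t)/t\le M''\int_0^t|v|\longrightarrow0\qquad\text{as }t\downarrow0.$$

The other blocks of $q^*$ are bounded, so $q^*(t)\cdot x(t)\to0$. Thus $\psi\cdot x(1)\le0$, as claimed.

Suppose that $(0,0)$ has a nondegenerate multiplier. By Lemma 5.1 we may take $\lambda=1$. Then $\rho\equiv1$ and $\eta(1)=Z(y(0))$. The function $X(s)=t^{-4}\eta(t)$ is locally Lipschitz, and (13) gives

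$$t^{-4}B(t)^Tq(t)=\big(1,X(s),X'(s),t\,r(t)\big)\qquad\text{a.e.}$$

By (14), this vector lies in $Q_0$. So for almost every $s$ there are finitely many points $y_i\in Y$ and weights $a_i>0$, with $\sum a_i=1$, such that

$$X(s)=\sum a_iZ(y_i),\qquad X'(s)=\sum a_iW(y_i),\qquad t\,r(t)\ge\sum a_iG(y_i).\tag{17}$$

Write $X=(X_1,X_2)\in\mathbb R^d\times\mathbb R$, and consider the locally Lipschitz function

$$V(s)=X_2(s)-2X_1(s)\cdot y(s)+|y(s)|^2.$$

By (17), for almost every $s$,

$$V(s)=\sum a_i|y_i-y(s)|^2,$$

$$V'(s)=2\sum a_i\,(y_i-y(s))\cdot\big(F(y_i)-F(y(s))\big)\le2MV(s).$$

Since $V(0)=0$, Gronwall's inequality gives $V\equiv0$. Thus every $y_i$ equals $y(s)$, and (17) yields

$$r(t)\ge(1+s)\,G(y(s))\qquad\text{a.e.}$$

The right side is unbounded and lower semicontinuous in $s$, so it exceeds any given constant on a nonempty open set. This contradicts the boundedness of $q$. ∎

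### 5.5. Proof of Theorem 4.1

**Step 1. A family of flows.** Let

$$c_1=1,\qquad c_2=\sum_{k\ge1}N_k^{-1},\qquad c_3=c\in[0,1].$$

The set $Y\subset\mathbb R^{12}$ consists of the points $(\omega,\sigma,z_1,z_2,z_3,\theta,m)$ where $\omega,m\in[0,1]$, the variables $\sigma=\sigma_1+i\sigma_2$, $z_j$ and $\theta$ lie on the unit circle, and $\operatorname{Re}\theta\ge0$. The flow is

$$\omega'=-\omega^3,\qquad\sigma'=i\omega\sigma,\qquad z_j'=2\pi ic_j(\sigma_1+\omega\sigma_2)z_j,\qquad\theta'=0,\qquad m'=-\chi m,$$

where

$$\chi=\sum_{j=1}^3\big(\omega|z_j-1|-2\pi|\sigma_2|\big)_+.$$

For $\omega>0$ put $\tau=\sigma_2/\omega$. Let $\mathcal O$ be the relatively open subset of $Y$ on which $\omega>0$, $m>\frac12$, $\tau>1$ and

$$|z_1-1|<\tau^{-4},\qquad|z_2-1|<10\tau^{-3},\qquad|z_3-\theta|<\tau^{-1}.$$

Set $G=\omega\sigma_2=\omega^2\tau$ on $\mathcal O$, and $G=0$ elsewhere. This is a marked flow.

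The constant $M$ in Section 5.4 can be chosen independently of $c$. So $A$ and $B$ do not depend on $c$, and $\Omega_c$ depends semialgebraically on $c$. Proposition 4.3 gives assertions 1 and 2.

**Step 2. A criterion.** We claim that the flow fails to be quiet exactly when, for some unit vector $\theta$ with $\operatorname{Re}\theta\ge0$, the inequalities

$$|E(\tau)-1|<\tau^{-4},\qquad|E(c_2\tau)-1|<10\tau^{-3},\qquad|E(c\tau)-\theta|<\tau^{-1}\tag{18}$$

have arbitrarily large solutions $\tau$.

Solutions with $\omega=0$ have $G\equiv0$. Along any other solution, $v=1/\omega$ satisfies $v^2=v(0)^2+2s$, and $\tau=v\sin(v+\phi)$ for a constant $\phi$. Thus $\tau$ returns to zero infinitely often and takes every real value. Since $\tau'=\sigma_1+\omega\sigma_2$, we have $z_j=z_j^0E(c_j\tau)$ for constants $z_j^0$.

Suppose that $\delta=|z_j^0-1|>0$ for some $j$. Then $\chi\ge\omega(\delta-4\pi|\tau|)_+$. Since $\omega\,ds=dv$,

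$$\int_0^\infty\chi\,ds\ge\frac\delta2\operatorname{meas}\Big\{v\ge v(0):|v\sin(v+\phi)|\le\frac\delta{8\pi}\Big\}=\infty.$$

The measure is infinite because the set contains an interval of length comparable to $1/n$ around the $n$-th zero of the sine. So $m\to0$, and $G$ eventually vanishes.

Suppose instead that all $z_j^0=1$. Then $|z_j-1|\le2\pi|\tau|$, so $\chi\equiv0$ and $m$ is constant. If $m\le\frac12$, then $G\equiv0$. If $m>\frac12$, the solution is in $\mathcal O$ exactly when $\tau>1$ satisfies (18), and then $sG=s\omega^2\tau$. Finally, $s\omega^2$ increases to $\frac12$, and large values of $\tau$ occur only at large $s$. This proves the claim.

The pairs $(c,\theta)$ for which (18) has arbitrarily large solutions form a $G_\delta$ set. So the defective parameters form an analytic set, and the qualified ones a coanalytic set.

**Step 3. Reduction from trees.** We use the following fact.

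**Lemma 5.5.** *The first two inequalities in (18) hold at each $\tau=N_k$. Every sufficiently large $\tau$ that satisfies them has $|\tau-N_k|\le\tau^{-4}$ for some $k$.*

Given a tree $T$, put $\xi_k^T=\xi_k$ for $k\in T$, and $\xi_k^T=\frac12$ otherwise. Define

$$c(T)=\sum_{k\ge1}\xi_k^T/N_k\in[0,1].$$

This is a continuous function of $T$. Each $\xi_j^T$ is an integer multiple of $N_j^{-3}$, so $\xi_j^TN_k/N_j$ is an integer for $j<k$. The terms with $j>k$ sum to at most $N_k^{-3}$. Therefore

$$|E(c(T)N_k)-E(\xi_k^T)|\le2\pi N_k^{-3}.\tag{19}$$

Suppose that $T$ is not well founded, and take $\theta$ from Lemma 5.4(a). By Lemma 5.5 and (19), the inequalities (18) with $c=c(T)$ hold at $\tau=N_k$ for infinitely many $k$.

Conversely, suppose that (18), with $c=c(T)$ and some admissible $\theta$, has arbitrarily large solutions. By Lemma 5.5 and (19), for infinitely many $k$ and corresponding $\tau$,

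$$|E(\xi_k^T)-\theta|\le\tau^{-1}+2\pi\tau^{-4}+2\pi N_k^{-3}\le3/N_k.$$

These $k$ belong to $T$, because $E(\frac12)=-1$ and $\operatorname{Re}\theta\ge0$. By Lemma 5.4(b), $T$ is not well founded.

Thus $c(T)$ is a qualified parameter exactly when $T$ is well founded. This proves assertion 3. ∎

### 5.6. Proof of Theorem 4.2

Given $D\in\mathbb Z[n_1,\dots,n_k]$, let $\tilde D(\omega)=\omega_0^{\deg D}D(\omega_1/\omega_0,\dots,\omega_k/\omega_0)$ be its homogenization. Let $Y$ consist of the points

$$(\omega_0,\dots,\omega_k,z_0,\dots,z_k,m),\qquad|\omega_j|\le1,\quad z_j\in\mathbb C,\quad|z_j|=1,\quad0\le m\le1.$$

The flow is $\omega_j'=0$, $z_j'=i\omega_jz_j$, $m'=-\chi m$, where

$$\chi=\tilde D(\omega)^2+\sum_{j=1}^k\big(|\omega_0||z_j-1|-|\omega_j||z_0-1|\big)_+.$$

Put $G=1$ where $\omega_0\ne0$ and $m>\frac12$, and $G=0$ elsewhere. This is a marked flow defined over $\mathbb Z$.

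Suppose that $D(n)=0$ with $n\in\mathbb Z^k$. Take $\omega$ to be a small positive multiple of $(1,n)$, and start from $z_j=1$, $m=1$. Then $z_j=z_0^{n_j}$, so $|z_j-1|\le|n_j||z_0-1|$. Hence $\chi\equiv0$ and $G\equiv1$, and the flow is not quiet.

Conversely, suppose that $sG$ is unbounded along some solution. Then $\omega_0\ne0$ and $m>\frac12$ for all $s$, so $\int_0^\infty\chi\,ds<\infty$. Along the solution, $\chi$ is a nonnegative continuous almost periodic function. It must therefore vanish identically.

In particular, $z_j=1$ whenever $z_0=1$. This happens at times spaced $2\pi/|\omega_0|$ apart, so each $n_j=\omega_j/\omega_0$ is an integer. Also $\tilde D(\omega)=0$, so $D(n)=0$.

Thus the flow is quiet exactly when $D$ has no integer zero, and Proposition 4.3 gives the required system. The construction is effective: Tarski's decision method finds a suitable integer $M$, and quantifier elimination produces a description of $\Omega$ [22].

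By the Davis–Putnam–Robinson–Matiyasevich theorem [16], the polynomials without integer zeros are not recursively enumerable. An algorithm as in the last assertion of the theorem would enumerate them. ∎

## Appendix A. Proof of Lemmas

**Proof** (of Lemma 5.1). Suppose that $\lambda=0$, so that $q(\beta)=0$. Apply (7) to the strictly feasible trajectory $\hat x$ and to $\bar x$, and subtract. By (4), (6) and (8),

$$0\le-q(\alpha)\cdot(\hat x(\alpha)-\bar x(\alpha))\le-\sum_{j\in J}\int_{(\alpha,\beta]}\hat x_j\,d\mu_j.$$

Since $\hat x_j>0$ on $(\alpha,\beta]$, all $\mu_j$ vanish. Then $\dot q=-A^Tq$ and $q(\beta)=0$, so $q\equiv0$. This contradicts (5). ∎

**Proof** (of Lemma 5.2). Let $\delta$ be the radius in the definition of local minimizer. Let $R_\delta\subset R(\alpha)$ be the set of endpoints of feasible trajectories that stay within $\delta$ of $\bar x$ on $[0,\alpha]$. This set is convex.

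Choose a sequence $(z_i)$ dense in $R(\alpha)$. By convexity of $\Sigma$, there are $a_i>0$ such that the points

$$z_i'=\bar x(\alpha)+a_i(z_i-\bar x(\alpha))$$

belong to $R_\delta$ and converge to $\bar x(\alpha)$. The set $\{\bar x(\alpha),z_1',z_2',\dots\}$ is compact. So its convex hull $S$ is a compact subset of $R_\delta$.

By concatenation, the restriction of $(\bar x,\bar u)$ to $[\alpha,1]$ is a local minimizer for the problem with $x(\alpha)\in S$. Apply the maximum principle. The transversality condition at $\alpha$ and the density of $(z_i)$ give

$$\big(q(\alpha)-\mu_0\gamma_0\big)\cdot(z-\bar x(\alpha))\le0\qquad\text{for all }z\in R(\alpha).$$

If $\mu_0>0$, then $\gamma_0$ is a convex combination of vectors $-e_j$ with $j\in J$ and $\bar x_j(\alpha)=0$. In all cases, therefore,

$$q(\alpha)\cdot(z-\bar x(\alpha))\le\mu_0\,h(z)\le0\qquad\text{for all }z\in R(\alpha).$$

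This proves (8). If (5) failed, right continuity would give $q(\alpha)=0$. The choice $z=\hat x(\alpha)$ would then give $\mu_0=0$, contrary to the maximum principle. ∎

**Proof** (of Lemma 5.3). Let $(P)$ coincide with $\Sigma$ on $[0,\epsilon]$, and put $\alpha_k=2^{-k}\epsilon$. Lemma 5.2 gives a nontrivial multiplier on $(\alpha_1,1]$ satisfying (8) at $\alpha_1$.

Suppose that it has been extended to $(\alpha_k,1]$, with (8) holding at $\alpha_k$. Then $(\bar x,\bar u)$ minimizes $-q(\alpha_k)\cdot x(\alpha_k)$ over the feasible processes of $\Sigma$ on $[0,\alpha_k]$. Apply Lemma 5.2 to this problem, with horizon $[0,\alpha_k]$, at the time $\alpha_{k+1}$. We obtain a nontrivial multiplier on $(\alpha_{k+1},\alpha_k]$ that satisfies (8) at $\alpha_{k+1}$.

By Lemma 5.1, we may scale its cost multiplier to $1$. Its costate then takes the value $q(\alpha_k)$ at $\alpha_k$, so the two multipliers join to form one on $(\alpha_{k+1},1]$. Induction completes the construction. ∎

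**Proof** (of Lemma 5.4). We use the bound

$$\sum_{j>k}N_j^{-1/2}\le2N_k^{-2}.$$

All $\xi_k$ lie in $[0,2^{-7}]$.

(a) Along an infinite chain in $T$, the numbers $\xi_k$ increase to a limit $\xi\in[0,2^{-7}]$. For each $k$ in the chain, $0\le\xi-\xi_k\le2N_k^{-2}$. Take $\theta=E(\xi)$, and note that $4\pi<13$.

(b) Suppose that $j<k$ and $j\not\preceq k$. Let $l$ be the least index that appears in exactly one of the sums defining $\xi_j$ and $\xi_k$. Then $l\le j$, and

$$|\xi_j-\xi_k|\ge N_l^{-1/2}-2N_l^{-2}\ge\tfrac12N_j^{-1/2}.$$

Hence

$$|\theta_j-\theta_k|\ge4|\xi_j-\xi_k|\ge2N_j^{-1/2}>3/N_j+3/N_k.$$

For a fixed $\theta$, the indices $k$ with $|\theta-\theta_k|\le3/N_k$ therefore form a chain. A well-founded tree contains only finitely many of them. ∎

**Proof** (of Lemma 5.5). Write $\|\xi\|$ for the distance from $\xi$ to $\mathbb Z$, so that

$$4\|\xi\|\le|E(\xi)-1|\le2\pi\|\xi\|.$$

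The partial sum $S_k=\sum_{j\le k}N_j^{-1}$ has denominator $N_k$ in lowest terms, and

$$N_k^{-4}<c_2-S_k<\tfrac32N_k^{-4}.$$

Thus $|E(c_2N_k)-1|\le3\pi N_k^{-3}<10N_k^{-3}$. Since $E(N_k)=1$, the first assertion follows.

Now let $\tau$ be large and satisfy the two inequalities. The nearest integer $N$ satisfies

$$|\tau-N|\le\tau^{-4}/4,\qquad\|c_2N\|\le3N^{-3}.$$

Choose $k\ge2$ with $N_{k-1}^3/3<N\le N_k^3/3$. Then $0<N(c_2-S_k)\le1/(2N_k)$.

If $N_k$ did not divide $N$, we would have $\|NS_k\|\ge1/N_k$, and so

$$\|c_2N\|\ge\frac1{2N_k}=\tfrac12N_{k-1}^{-4}>81N_{k-1}^{-9}>3N^{-3},$$

a contradiction. So $N=jN_k$ for an integer $j\ge1$, and

$$jN_k^{-3}<N(c_2-S_k)=\|c_2N\|\le3j^{-3}N_k^{-3}.$$

This gives $j^4<3$. Hence $j=1$ and $N=N_k$. ∎
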